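# Stabilization Beyond the Ergodic Rate for a Hyperbolic PDE with Age-Selective Dilution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast an age-structured population can be stabilized when one bounded scalar input removes individuals according to a fixed Lipschitz age profile. When the profile is constant, no input beats the rate of the strong ergodic theorem. We prove that if the fertile ages form an interval, then *every* nonconstant profile removes this barrier, even when the linearization has infinitely many uncontrollable modes. For any sampling period and any input bounds around the equilibrium value, the supremum of the global decay rates attainable by output feedback is then the decay rate of the slowest mode that the samples miss. It is infinite if they miss none. If the removal weight of newborns differs from the mean weight of their parents, then every bounded initial density that is bounded away from zero can also be steered exactly to the equilibrium in finite time. The feedback uses the model and varies the input between samples. Exact steering also uses the initial state.

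## 1 Introduction

The McKendrick–von Foerster equation is the basic continuous model of a population with age structure. Karafyllis, Malisoff and Krstic [1] globally stabilized its equilibrium profiles, using a bounded dilution rate and sparse samples of one output. Their argument depends on dilution removing all ages equally. The input then only rescales the population, while the strong ergodic theorem [6] brings its shape to equilibrium. In [2], this became a decomposition into a controlled integrator and an input-free delay equation, which underlies later work on tracking [3], actuator dynamics [4] and interacting species [5].

The same structure is a limitation, because cohort oscillations can only die out at their natural rate. It is also absent when removal is by a net, a filter or a drug that discriminates by age. The input then fails to commute with the dynamics, and one must ask whether global stabilization survives and how fast it can be.

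The controllability results in [8, 9, 10] use additive controls that are free functions of both age and time. Well-posedness and sensitivity for bilinear actuation are studied in [11], and control through one life stage of a mosquito model in [12]. For a scalar bilinear input, exact controllability to the ground state is known for self-adjoint parabolic equations, under a gap condition and a lower bound on the coupling of the input to every mode [13]. In our problem, that coupling can vanish for all but three modes.

In this paper, we find the optimal rate with no condition on the coupling. For a single fertile interval, uniform dilution turns out to be the only actuator that limits the rate. For all others, the only limit comes from the sensor. We also prove global exact controllability to the equilibrium under one scalar condition, which every nonconstant monotone profile satisfies.

Recovering uncontrollable modes at higher order, and using their rotation to change signs, is a method from [14, 15]; see [16] for a bilinear equation and [17] for feedback. The rotation argument is related to Brammer's theory of one-signed controls [18], and our parametrizations of trajectories are in the spirit of flatness for delay systems [19]. The new point is that here the second-order term is a variance, which acts as an extra birth input and reaches every mode.

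### Definitions and Notation

We set $X=L^\infty(0,A)$, with norm $\|\cdot\|$, and $\langle f,g\rangle=\int_0^Afg\,da$, without conjugation. The Laplace transform is $\hat\psi(z)=\int_{\mathbb R}e^{-zt}\psi(t)\,dt$, where functions on $[0,A]$ are extended by zero. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. The letters $C$ and $c$ denote positive constants that can change from line to line.

## 2 Main Results for Controlled Age-Structured Model

### 2.1 Statement of Problem and Theorems

Consider
$$\frac{\partial f}{\partial t}+\frac{\partial f}{\partial a}=-\big(\mu(a)+D(t)h(a)\big)f,\qquad 0<a<A,\tag{1}$$
$$f(t,0)=\langle k,f(t)\rangle,\qquad y(t)=\langle p,f(t)\rangle.\tag{2}$$
The mortality $\mu$ and the sensor weight $p\not\equiv0$ are continuous. The birth modulus $k$ and the selectivity $h\not\equiv0$ are Lipschitz. All four are nonnegative on $[0,A]$, and $A=\sup\{a:k(a)>0\}$. The model of [1] has $h\equiv1$. An input is *admissible* if it is measurable and valued in $[D_{\min},D_{\max}]$.

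We fix $M>0$ and assume that some $D^*\in(D_{\min},D_{\max})$ satisfies the Lotka–Sharpe condition
$$\langle k,f^*\rangle=M,\qquad\text{where}\quad f^*(a)=M\exp\Big(-\int_0^a(\mu+D^*h)\,dr\Big).\tag{3}$$
Then $f^*$ is an equilibrium. With $y^*=\langle p,f^*\rangle$, the functions $K=kf^*/M$ and $g=pf^*/y^*$ are probability densities. Solutions are understood along characteristics. As in [1], the error is
$$w(t)=\|\ln(f(t)/f^*)\|,$$
and we allow every initial state with $w(0)<\infty$.

Fix a sampling period $T>0$. A *sampled output feedback* is a rule that chooses an admissible input on $[jT,(j+1)T)$ from $y(0),y(T),\dots,y(jT)$. It *achieves the rate* $\sigma>0$ if there is a $\kappa\in\mathcal K_\infty$ such that all closed-loop solutions satisfy
$$w(t)\le e^{-\sigma t}\kappa(w(0))\quad\text{for all }t\ge0.\tag{4}$$

A *root* is a zero of $\Delta(z)=1-\hat K(z)$. We call a root $s$ *hidden* if $\hat g(s)=0$, or if $e^{sT}=e^{s'T}$ for a root $s'\ne s$. Set
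$$\sigma_e=\min\{-\operatorname{Re}s: s\ne0\text{ is a root}\},\qquad \sigma_o=\inf\{-\operatorname{Re}s: s\text{ is hidden}\}.$$
The number $\sigma_e\in(0,\infty)$ is the ergodic rate, and $\sigma_e\le\sigma_o\le\infty$.

Let $A_0=\inf\{a:k(a)>0\}$. We call $h$ *selective* if one of the following holds:

* **(S1)** $h(a)\ne h(0)$ at some age where $k(a)>0$.
* **(S2)** $h$ is nonconstant and equals $h(0)$ on $[A_0,A]$.

If $\{k>0\}$ is an interval, then $h$ is selective if and only if it is nonconstant.

**Theorem 1.** *Let $T>0$ and $D_{\min}<D^*<D_{\max}$ be arbitrary.*

*(a) If $h$ is selective, then for each $\sigma\in(0,\sigma_o)$ there are a sampled output feedback with piecewise continuous inputs and a constant $C$ such that all closed-loop solutions satisfy*
$$w(t)\le C\sqrt{w(0)}\,e^{Cw(0)}e^{-\sigma t}\quad\text{for all }t\ge0.\tag{5}$$

*(b) For every $h$, no sampled output feedback achieves a rate $\sigma>\sigma_o$.*

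*(c) If $h$ is constant, then there are initial states arbitrarily close to $f^*$ for which $w(t)\ge ce^{-\sigma_et}$ under every input.*

*In particular, if $\{k>0\}$ is an interval, then every rate is achievable if and only if $h$ is nonconstant and no root is hidden.*

Since $K$ is the age distribution of parents at equilibrium, the number
$$d_h=\langle K,h\rangle-h(0)$$
compares the removal of parents with that of newborns. It is nonzero for every nonconstant monotone $h$.

**Theorem 2.** *If $d_h\ne0$, then there are $C>0$ and $\kappa\in\mathcal K_\infty$ such that each initial state has an admissible input for which $w(t)\le\kappa(w(0))$ for all $t\ge0$, and $f(t)=f^*$ for all $t\ge C(1+w(0))$.*

### 2.2 Discussion on Theorems 1 and 2

If newborns are measured, then $p=k$, so $\hat g(s)=1$ at every root. In that case $\sigma_o=\infty$ for all $T$ outside a countable set. Thus an arbitrarily slight selectivity permits arbitrarily fast decay, under arbitrarily sparse sampling and arbitrarily narrow input bounds.

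There is a price. The controller of [1] needs only $D^*$ and $y^*$, and it holds the input constant between samples. Ours uses the model and follows a computed schedule between samples. The constant $C$ in (5) depends on all the data, and we make no claim that the rate survives model errors.

Section 7 shows that the square root in (5) is in general optimal, and that the hypotheses on $\{k>0\}$ and $d_h$ cannot be omitted. The linear growth of the steering time in Theorem 2 is also optimal, by (7) below applied to multiples of $f^*$.

## 3 Background: Normalized Model and Ergodic Theorem

Set $\rho=f/f^*$, $u=D-D^*$ and $H=\|h\|$. Then
$$\rho_t+\rho_a=-uh\rho,\qquad \rho(t,0)=\langle K,\rho(t)\rangle,\qquad y/y^*=\langle g,\rho\rangle.\tag{6}$$
Integration along characteristics gives a linear Volterra equation for $\rho(t,0)$ with a nonnegative kernel. Hence solutions exist and are unique, and nonnegative solutions decrease when mortality increases.

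Let $S(t)$ be the solution operator for $u=0$. It is positive and fixes $1$, so it is a contraction on $X$. For $\rho(0)\ge0$ and $I(t)=H\int_0^t|u|$, comparison gives
$$e^{-I(t)}S(t)\rho(0)\le\rho(t)\le e^{I(t)}S(t)\rho(0),\qquad\text{so}\quad w(t)\le w(0)+I(t).\tag{7}$$

We also use the linear system with two inputs
$$x_t+x_a=-uh,\qquad x(t,0)=\langle K,x(t)\rangle+v(t).\tag{8}$$
On bounded time intervals, its solutions are bounded by $C(\|x(0)\|+\|u\|_\infty+\|v\|_\infty)$. A positive $\rho$ solves (6) exactly when $x=\ln\rho$ solves (8) with $v(t)=J(x(t))$, where
$$J(x)=\ln\langle K,e^x\rangle-\langle K,x\rangle=\tfrac12\operatorname{Var}(x)+O(\|x\|^3).\tag{9}$$
Here $\operatorname{Cov}(x,\tilde x)=\langle K,x\tilde x\rangle-\langle K,x\rangle\langle K,\tilde x\rangle$ and $\operatorname{Var}(x)=\operatorname{Cov}(x,x)$.

Define
$$\pi_z(a)=\int_a^AK(r)e^{-z(r-a)}dr,\qquad N(z)=\langle\pi_z,h\rangle,\qquad P(x)=\frac{\langle\pi_0,x\rangle}{\langle\pi_0,1\rangle}.$$
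Since $\pi_0>0$ on $[0,A)$, we have $N(0)>0$. The identity $\pi_z'=z\pi_z-K$ shows that solutions of (8) satisfy
$$\tfrac{d}{dt}\langle\pi_z,x\rangle=z\langle\pi_z,x\rangle+v-uN(z)-\Delta(z)x(t,0).\tag{10}$$
Likewise, for each root $s$, solutions of (6) satisfy
$$\tfrac{d}{dt}\langle\pi_s,\rho\rangle=s\langle\pi_s,\rho\rangle-u\langle\pi_sh,\rho\rangle.\tag{11}$$

We recall the classical facts about roots; see [6, 7]. Because $K$ is a probability density, $0$ is a simple root, and all other roots are nonreal with negative real part. Each right half-plane contains finitely many. There are infinitely many in all, by Hadamard's factorization theorem and the limit $\Delta(\mathrm i\omega)\to1$.

Fix $\gamma>0$ such that no root has real part $-\gamma$. Let $\chi$ be the real monic polynomial whose zeros, with multiplicity, are the roots in $\operatorname{Re}z>-\gamma$. Let $E=\mathbb R[z]/(\chi)$, with a norm $|\cdot|$. An entire function that is real on $\mathbb R$ defines an element of $E$ through its Taylor coefficients at these roots. In particular, $\Delta=0$ in $E$.

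Define $\Pi:X\to E$, the injective map $\Lambda:E\to X$, and $Q:X\to X$ by
$$\Pi x=\langle\pi_z,x\rangle,\qquad(\Lambda\xi)(a)=\sum_{\operatorname{Re}s>-\gamma}\operatorname*{Res}_{z=s}\frac{e^{-za}\xi(z)}{\Delta(z)},\qquad Q=\mathrm{Id}-\Lambda\Pi.$$
The next lemma is the classical Lotka expansion. We include a proof of the form that we need.

**Lemma 1.** *We have $\Pi S(t)=e^{tz}\Pi$, $S(t)\Lambda=\Lambda e^{tz}$, $\Pi\Lambda=\mathrm{Id}$, and*
$$\|S(t)Qx\|\le Ce^{-\gamma t}\|x\|.\tag{12}$$

*Proof.* The first identity follows from (10). The second holds because $b(t)=\sum\operatorname{Res}(e^{zt}\xi/\Delta)$ satisfies $b-K*b=\sum\operatorname{Res}(e^{zt}\xi)=0$.

For $x\in X$, the birth rate $b(t)=(S(t)x)(0)$, $t\ge0$, solves a renewal equation with forcing $F(t)=\int_t^AK(a)x(a-t)\,da$, supported in $[0,A]$. We have $\hat F(z)=\langle\pi_z,x\rangle$ and
$$\hat b=\hat F/\Delta=\hat F+\hat K\hat F/\Delta.$$
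By Plancherel's theorem, the last term has $L^1$ norm $O(\|x\|)$ on each vertical line without roots. It tends to zero at infinity, uniformly in vertical strips. Moving the inversion contour to $\operatorname{Re}z=-\gamma$ gives (12).

Taking $x=\Lambda\xi$ yields $e^{tz}(\xi-\Pi\Lambda\xi)=O(e^{-\gamma t})$ in $E$. This forces $\Pi\Lambda\xi=\xi$. $\square$

Thus $Q$ is a projection onto $\ker\Pi$ that commutes with $S(t)$. Also $Q1=0$, because $Q1$ is both fixed by $S(t)$ and decaying. When $\gamma<\sigma_e$, we have $\Lambda\Pi x=P(x)$, and (12) is the strong ergodic theorem.

For initial data $\rho\ge0$, the forcing $F$ has integral $\langle\pi_0,\rho\rangle$. Gronwall's inequality gives $\int_0^{2A}b\le CP(\rho)$. Since $b(t)\le\|K\|\int_{t-A}^tb$ for $t\ge A$, we get $\|S(2A)\rho\|\le CP(\rho)$. Hence, for a fixed $\nu\in(0,\sigma_e)$ and all $\rho\ge0$ and $L\ge2A$,
$$\|S(L)\rho-P(\rho)\|\le Ce^{-\nu L}P(\rho),\qquad\|QS(L)\rho\|\le Ce^{-\gamma L}P(\rho).\tag{13}$$

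## 4 Key Lemmas

By (10), the input $u$ misses the mode $s$ at first order when $N(s)=0$, whereas $v$ reaches every mode. We create a $v$ from the variance in (9), along excursions that leave no first-order trace.

**Lemma 2.** *Let $h$ be selective. There are $\theta_0>0$ and a bounded solution $(\bar u,\bar x)$ of (8) with $v=0$, smooth in $t\in\mathbb R$ and vanishing for $t\notin[0,\theta_0]$, such that the Laplace transform of $\bar v(t)=\frac12\operatorname{Var}(\bar x(t))$ is nonzero at every zero of $\chi$.*

Although $\bar v\ge0$, suitably timed excursions push in every direction, because the nonzero roots are nonreal.

**Lemma 3.** *Let $h$ be selective. There are a positive multiple $t_a$ of $T$ and a continuous map $\xi\mapsto u^\xi$ from the unit ball of $E$ into $C^0([0,t_a])$, with $\|u^\xi\|_\infty\le C|\xi|^{1/2}$, such that the following holds. If $\rho$ solves (6) with $u=u^\xi$ and $\rho(0)=1+\phi$, then $\phi^+=\rho(t_a)-1$ satisfies*
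$$\|\phi^+-S(t_a)\phi\|\le C\big(|\xi|+|\xi|^{1/2}\|\phi\|\big),\tag{14}$$
$$|\Pi\phi^+-e^{t_az}\Pi\phi-\xi|\le C|\xi|^{1/2}\big(|\xi|+\|\phi\|\big).\tag{15}$$

The proofs are in Appendices A.1 and A.2.

## 5 Proof of Theorem 1

**Part (c).** For constant $h$, the solution $\rho(t)$ is a positive multiple of $S(t)\rho(0)$. Choose a root $s$ with $\operatorname{Re}s=-\sigma_e$, and take $\rho(0,a)=1+\epsilon\operatorname{Re}e^{-sa}$ with $\epsilon>0$ small. Under every input, the oscillation in $a$ of $\ln\rho(t,a)$ equals that of $\ln(1+\epsilon\operatorname{Re}e^{s(t-a)})$. This is at least $ce^{-\sigma_et}$ and at most $2w(t)$.

**Part (b).** Suppose that a feedback achieves the rate $\sigma$. From $\rho(0)=1$, estimate (4) forces $\rho\equiv1$, so $u=0$ by (11) with $s=0$. The feedback therefore returns $u=0$ as long as all samples equal $y^*$.

Let $s$ be hidden. Either $e^{s(t-a)}$, or a nonzero combination of it with $e^{s'(t-a)}$ where $e^{s'T}=e^{sT}$, is a free solution whose output vanishes at all sampling times. Let $\zeta\not\equiv0$ be its real or imaginary part. For small $\epsilon$, the function $\rho=1+\epsilon\zeta$ is a closed-loop solution. Since $e^{-t\operatorname{Re}s}\|\zeta(t)\|$ does not tend to zero, $\sigma\le-\operatorname{Re}s$.

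The initial states in both arguments are smooth multiples of $f^*$ and satisfy the renewal condition, so the obstructions also hold on the state space of [1].

**Part (a).** Fix $\sigma<\sigma_1<\sigma_o$, and choose $\gamma\ge4\sigma_1$ as in Section 3.

*Step 1: Observation.* Let $n_0=\dim E$, and define
$$\Omega\xi=\big(\langle g,\Lambda e^{jTz}\xi\rangle\big)_{0\le j<n_0},\qquad Z=\ker\Omega.$$
Choose a linear map $\Omega^\dagger:\mathbb R^{n_0}\to E$ with $\xi-\Omega^\dagger\Omega\xi\in Z$ for all $\xi$. By the Cayley–Hamilton theorem, $Z$ is invariant under multiplication by $e^{Tz}$.

Let $\xi$ be an eigenvector of this map in the complexification of $Z$, with eigenvalue $\lambda$. The zeros of $e^{Tz}-\lambda$ are simple, so $\Lambda\xi=\sum c_se^{-sa}$, summed over roots with $e^{sT}=\lambda$. Since $\sum c_s\hat g(s)=0$, one of these roots is hidden. Hence $|\lambda|<e^{-\sigma_1T}$, and
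$$|e^{tz}\xi|\le Ce^{-\sigma_1t}|\xi|\quad\text{for }\xi\in Z,\ t\in T\mathbb N.\tag{16}$$
On all of $E$, multiplication by $e^{tz}$ is bounded uniformly in $t\ge0$.

*Step 2: The controller.* Its parameters are $\delta\in(0,1/4]$ and a waiting time $L\in T\mathbb N$ with $L\ge2A$. Set
$$t_b=n_0T+t_a,\qquad\tau_n=L+n(L+t_b),\qquad Y_n=\ln(y(\tau_n)/y^*).$$
We take $u=0$ except on the intervals $[\tau_n+n_0T,\tau_n+t_b)$. On the $n$th interval we use one of two rules.

* **Rule 1.** If $|Y_n|>\delta$, apply the constant input $u=\delta\operatorname{sgn}(Y_n)/(2Ht_a)$.
* **Rule 2.** If $|Y_n|\le\delta$, apply the time translate of $u^{\xi_n}$, where
$$\xi_n=-e^{t_bz}\,\Omega^\dagger\big(y(\tau_n+jT)/y^*-1\big)_{0\le j<n_0}.$$

We check below that Rule 2 is well defined and admissible along every solution. Put $\varepsilon=e^{-\sigma_1L}$ and $\phi_n=\rho(\tau_n)-1$, and define
$$\alpha_n=\operatorname{dist}(\Pi\phi_n,Z),\qquad\beta_n=\|Q\phi_n\|,\qquad q_n=\|\phi_n\|,$$
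$$V_n=q_n+\varepsilon^{-1}\beta_n,\qquad W_n=\alpha_n+\varepsilon^{-2}\beta_n+\varepsilon^{-4}q_n^2.$$
We use $V_n$ to prove convergence and $W_n$ to obtain the rate. The following claim is proved in Appendix A.3.

**Claim 1.** There are positive constants $\bar q$ and $C_1$, independent of $L$ and $\delta$, such that if Rule 2 is used and $q_n\le\bar q$, then $|\xi_n|\le C_1(\alpha_n+\beta_n)\le C_1^2q_n\le1$ and
$$V_{n+1}\le C_1\big(\varepsilon+\sqrt{V_n}\big)V_n,\qquad W_{n+1}\le C_1(\varepsilon^2+W_n)W_n.\tag{17}$$

First choose $\delta$ so small that $2\delta\le\bar q$ and $C_1\sqrt{3\delta}\le1/12$, that Rule 1 is admissible, and that Rule 2 is admissible when $q_n\le2\delta$.

Let $\eta(t)=\ln P(\rho(t))$ and $\eta_n=\eta(\tau_n)$. Each $\tau_n$ follows a free evolution of length $L$. By (13), we can choose $L$ so large that, for every solution and every $n$,
$$\|\ln\rho(\tau_n)-\eta_n\|\le\delta/8,\qquad\beta_n\le\tfrac12\varepsilon\delta e^{\eta_n}.\tag{18}$$
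In particular, $|Y_n-\eta_n|\le\delta/8$. Since $\sigma<\sigma_1$, we can also require
$$C_1\varepsilon\le1/12,\qquad2C_1\varepsilon^2\le e^{-2\sigma(L+t_b)}.\tag{19}$$

*Step 3: Large errors.* Suppose that $|Y_n|>\delta$. Then $\eta_n$ has the sign of $Y_n$, and $|\eta_n|\ge7\delta/8$. By (7) and (18), $\|\ln\rho(t)-\eta_n\|\le1/2$ on $[\tau_n,\tau_{n+1}]$. Equation (11) gives
$$\dot\eta=-u\,\frac{\langle\pi_0h,\rho\rangle}{\langle\pi_0,\rho\rangle},$$
and the fraction lies between $P(h)/e$ and $H$. Thus $\eta$ moves toward zero by at least $c\delta$ and at most $\delta/2$. Therefore $|\eta_{n+1}|\le|\eta_n|-c\delta$.

From now on, constants may depend on $\delta$ and $L$. Since $|\eta_0|\le w(0)$, the first index $n_1$ with $|Y_{n_1}|\le\delta$ satisfies $n_1\le Cw(0)$. By (7),
$$\tau_{n_1}\le C(1+w(0)),\qquad w(t)\le Cw(0)\quad\text{on }[0,\tau_{n_1}].\tag{20}$$

*Step 4: Small errors.* If $|Y_n|\le\delta$, then (18) gives $w(\tau_n)\le5\delta/4$, $q_n\le2\delta$ and $V_n\le3\delta$. So Rule 2 is admissible, and (17) and (19) give $V_{n+1}\le V_n/6\le\delta/2$. This implies $|Y_{n+1}|\le\delta$. Hence Rule 2 is used for all $n\ge n_1$.

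For these $n$, we have $W_n\le CV_n$, and $V_{n_1}\le\min\{3\delta,Cw(0)\}$. Thus $W_n\le\varepsilon^2$ after a number of further cycles that is bounded independently of the solution. From then on, (17) and (19) give $W_{n+1}\le e^{-2\sigma(L+t_b)}W_n$. Consequently,
$$W_n\le Cw(0)\,e^{-2\sigma(\tau_n-\tau_{n_1})}\quad\text{for all }n\ge n_1.$$
On $[\tau_n,\tau_{n+1}]$, estimate (7) gives $w(t)\le C(q_n+|\xi_n|^{1/2})\le C\sqrt{W_n}$. Together with (20), this proves (5). $\square$

## 6 Proof of Theorem 2

Since $d_h\ne0$ implies (S1), Lemma 3 and Theorem 1(a) apply. The next claim, proved in Appendix A.4, reduces exact steering to finitely many equations.

**Claim 2.** If $d_h\ne0$ and $\gamma$ is large enough, then there is a continuous map $\Gamma$ from a neighborhood of $0$ in $X$ into $E$, with $|\Gamma(x_0)|\le C\|x_0\|^2$, that has the following property. If $\Pi x_0=\Gamma(x_0)$, then an input with $\|u\|_\infty\le C\|x_0\|$ steers (6) from $e^{x_0}$ to $1$ in time $3A$.

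Fix such a $\gamma$, and let $\rho(0)=1+\phi$ with $q=\|\phi\|$ small. Let $C_2=1+\|e^{t_az}\Pi\|$. For $|\xi|\le C_2q$, apply $u^\xi$ and set $x_\xi=\ln\rho(t_a)$. This depends continuously on $\xi$. By (14) and (15), $\|x_\xi\|\le Cq$ and
$$\Pi x_\xi-\Gamma(x_\xi)=\xi+e^{t_az}\Pi\phi+O(q^{3/2}).$$
For small $q$, the map $\xi\mapsto\xi-\Pi x_\xi+\Gamma(x_\xi)$ therefore sends the ball $|\xi|\le C_2q$ into itself. Brouwer's theorem gives a $\xi$ with $\Pi x_\xi=\Gamma(x_\xi)$.

By Claim 2, we reach $\rho=1$ at time $t_a+3A$. The input is $O(\sqrt q)$, so it is admissible for small $q$, and $w=O(\sqrt q)$ throughout by (7).

For an arbitrary initial state, first use Theorem 1(a) with $\sigma=\sigma_e/2$. By (5), the state lies in the neighborhood just treated at a time $C(1+w(0))$. Then apply the preceding input, followed by $u=0$. Estimate (5) and the bound $O(\sqrt q)$ provide $\kappa$. $\square$

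## 7 Examples

**A slightly selective chemostat.** The simulations in [1] use $A=2$, $D^*=1$, $p\equiv1$, $f^*(a)=e^{-1.1a}$, and $k$ proportional to $\min\{a,2-a\}$. Keep these data, and take $h=1+\epsilon a$ and $\mu=0.1-\epsilon a$ with $0<\epsilon\le0.05$.

With $\zeta=z+1.1$, the transforms $\hat K$ and $\hat g$ are positive multiples of $(1-e^{-\zeta})^2/\zeta^2$ and $(1-e^{-2\zeta})/\zeta$. At the zeros $\zeta=\mathrm i\pi n$, $n\ne0$, of $\hat g$, we have $\hat K\le0$, so none of them is a root. Hence samples of the total biomass achieve every rate, for all $T$ outside a countable set. Theorem 2 also applies. At $\epsilon=0$, both conclusions fail.

**An almost uncontrollable linearization.** Let $s_1\ne0$ be a root, and take $h=1+\epsilon\operatorname{Re}e^{-s_1a}$ with $\epsilon>0$ small. Since
$$\langle\pi_s,e^{-za}\rangle=\frac{\hat K(z)-\hat K(s)}{s-z},$$
we have $N(s)=0$ at every root other than $0$, $s_1$ and $\bar s_1$. Yet $h$ is analytic and nonconstant, so (S1) holds and Theorem 1(a) applies.

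Suppose that (4) holds with $\sigma>-\operatorname{Re}s$ for such a root. Then (10) gives
$$\langle\pi_s,x(0)\rangle=-\int_0^\infty e^{-st}J(x(t))\,dt=O\big(\kappa(w(0))^2\big).$$
Thus $\kappa(r)\ge c\sqrt r$ for small $r$, and the square root in (5) cannot be improved.

**Two fertile intervals.** Choose a Lipschitz $K_1\ge0$ of mass in $(0,1)$, supported in $[0,a_1]$, and a nonreal $s$ with $\hat K_1(s)=1$. Let $K_2$ be $e^{a\operatorname{Re}s}$ times a tent function of half-width $2\pi/|\operatorname{Im}s|$, with support $[a_2,A]$, where $a_2>a_1$. Scale it so that $K=K_1+K_2$ has mass one.

Then $\hat K_2(s)=0$, so $s$ is a root and $\pi_s=0$ on $[a_1,a_2]$. If $h$ is supported there, (11) shows that no input affects $\langle\pi_s,\rho\rangle$. So a nonconstant $h$ can limit the rate when $\{k>0\}$ is not an interval.

**A selective profile without exact steering.** Let $h$ be smooth and supported in $(0,A_0)$, and let $K$ be a tent function on $[A_0,A]$ with half-width $l$. Then (S2) holds and $d_h=0$.

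For $a\ge A_0$, we have $\rho(t,a)=B(t-a)$, where $e^GB=K*B$ on $(0,\infty)$ and $G(t)=\int_0^Au(t+r)h(r)\,dr$ is smooth. Differentiating twice gives
$$(e^GB)''(t)=l^{-2}\big(B(t-A_0)-2B(t-A+l)+B(t-A)\big).$$
If $B$ is eventually constant, this identity propagates smoothness backward in steps of length $l$. So only states with $\rho(0,\cdot)$ smooth on $(A_0,A)$ can be steered exactly to equilibrium.

## 8 Conclusions

For a single fertile interval and Lipschitz selectivity, the actuator limits the rate of stabilization only when removal is exactly uniform in age. Otherwise the optimal global rate is the one set by the sensor and the sampling period. When $d_h\ne0$, the equilibrium can be reached exactly.

We leave open whether the same rates are attainable with an input held constant between samples. We also leave open which profiles with $d_h=0$ allow exact steering.

## Appendices

### A.1 Proof of Lemma 2

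Define
$$m(z,a)=-N(z)e^{-za}-\Delta(z)\int_0^ah(r)e^{-z(a-r)}dr.$$
Then $zm+\partial_am=-\Delta h$ and $\langle K,m(z,\cdot)\rangle=-N=m(z,0)$. The functions $\Delta$ and $m(\cdot,a)$ are Laplace transforms of real measures on $[0,2A]$, whose total variations are bounded uniformly in $a$.

For real $\psi\in C_c^\infty(\mathbb R)$, let $u_\psi$ and $x_\psi(\cdot,a)$ be the convolutions of $\psi$ with these measures. They solve (8) with $v=0$ and have compact support in time.

Fix a root $s$, and define the entire function
$$R(z)=\operatorname{Cov}\big(m(z,\cdot),m(s-z,\cdot)\big).$$
We show that $R\not\equiv0$.

*Case (S1).* Let $|\operatorname{Im}z|\to\infty$ with $\operatorname{Re}z$ fixed. Integration by parts and the Riemann–Lebesgue lemma give
$$z\int_0^ah(r)e^{-z(a-r)}dr=h(a)-h(0)e^{-za}+o(1),$$
pointwise and boundedly in $a$. Integrating against $K$ gives $zN(z)\to\langle K,h\rangle$. Also $\Delta(z)\to1$. Hence
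$$zm(z,a)=-h(a)-d_he^{-za}+o(1).$$
Apply this at $z$ and at $s-z$. The cross terms tend to zero, and $\hat K(s)=1$, so
$$z(s-z)R(z)\to\operatorname{Var}(h)+d_h^2\hat K(s)=\big\langle K,(h-h(0))^2\big\rangle>0.$$

*Case (S2).* Write $h=h(0)+h_1$, where $h_1\not\equiv0$ vanishes on $[A_0,A]$. The function $m$ is linear in $h$. The constant part contributes $-h(0)\Delta(z)/z$, which is independent of $a$ and does not affect $R$.

For $h_1$, we have $N(z)=\hat K(z)\hat h_1(-z)$, so its contribution to $m$ is $-\hat h_1(-z)e^{-za}$ on $[A_0,A]$. Therefore
$$R(z)=\hat h_1(-z)\,\hat h_1(z-s)\,\big(1-\hat K(z)\hat K(s-z)\big).$$
The last factor tends to $1$ along vertical lines, so none of the three entire factors vanishes identically.

In both cases, Parseval's identity gives
$$\int_{\mathbb R}e^{-st}\operatorname{Cov}(x_\psi(t),x_\varphi(t))\,dt=\frac1{2\pi}\int_{\mathbb R}\hat\psi(\mathrm i\omega)\hat\varphi(s-\mathrm i\omega)R(\mathrm i\omega)\,d\omega.$$
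Suppose that the left side vanished whenever $\psi=\varphi$. By polarization, it would vanish for all pairs. Replacing $\psi$ by its translates would show that the integrand on the right vanishes identically. This contradicts $R\not\equiv0$.

Thus each zero $s$ of $\chi$ defines a nonzero quadratic form $\psi\mapsto\int e^{-st}\operatorname{Var}(x_\psi(t))\,dt$. On a suitable finite-dimensional space, these are finitely many nonzero polynomials, so some $\psi$ makes all of them nonzero. Translating $\psi$ to have support in $(0,\infty)$ completes the proof. $\square$

### A.2 Proof of Lemma 3

Write $\chi=z\chi_1$ and $E_1=\mathbb R[z]/(\chi_1)$. Choose $\theta\ge\theta_0$ such that the numbers $e^{\theta s}$ are distinct for distinct zeros $s$ of $\chi_1$. This excludes only countably many $\theta$. These numbers are nonreal, since the zeros occur in distinct conjugate pairs.

Let $\chi_\theta(\zeta)=\prod_s(\zeta-e^{\theta s})$, with multiplicities. This real monic polynomial is positive on $\mathbb R$. Since $e^{\theta z}$ has nonzero derivative, the substitution $\zeta=e^{\theta z}$ is an isomorphism from $\mathbb R[\zeta]/(\chi_\theta)$ onto $E_1$.

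Pólya's theorem [20, §2.24] says that a polynomial that is positive on $[0,\infty)$ has only positive coefficients after multiplication by a large power of $1+\zeta$. So $(1+\zeta)^n\chi_\theta(\zeta)=\sum_{j=0}^{j_0}c_j\zeta^j$ for some $n$, with all $c_j>0$. By Lemma 2, $\hat{\bar v}$ is invertible in $E_1$. Hence the elements
$$e_j=e^{(j+1)\theta z}\,\hat{\bar v}(z),\qquad0\le j\le j_0,$$
span $E_1$ and satisfy $\sum c_je_j=0$ there.

Express $\xi$ modulo $\chi_1$ linearly in the $e_j$, and add $C|\xi|c_j$ to the coefficients with $C$ large. This gives continuous functions $\lambda_j(\xi)\ge0$ and $\lambda_*(\xi)\in\mathbb R$, all $O(|\xi|)$, such that
$$\xi=\sum_j\lambda_je_j+\lambda_*\chi_1\quad\text{in }E.\tag{A.1}$$

Take $t_a\in T\mathbb N$ with $t_a\ge(j_0+1)\theta$, set $t_j=t_a-(j+1)\theta$, and fix $\psi_0\in C_c^\infty(0,t_a)$ with integral one. Define $u^\xi=u_1+u_2$, where
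$$u_1(t)=\sum_j\sqrt{\lambda_j}\,\bar u(t-t_j),\qquad u_2=-\frac{\lambda_*}{N(0)}\,\chi_1\Big(\frac d{dt}\Big)\psi_0.$$

Suppose first that $\phi=0$. Let $x=\ln\rho$ and $x_1=\sum_j\sqrt{\lambda_j}\,\bar x(t-t_j)$. By (7), $x=O(|\xi|^{1/2})$, so $J(x)=O(|\xi|)$. The difference $x-x_1$ solves (8) with inputs $u_2$ and $J(x)$, so it is $O(|\xi|)$. The excursions do not overlap, and therefore (9) gives
$$J(x(t))=\sum_j\lambda_j\bar v(t-t_j)+O(|\xi|^{3/2}).$$

In $E$, multiplying $\chi_1$ by an entire function is the same as multiplying it by the value of that function at $0$. Hence $-Ne^{t_az}\hat u_2=\lambda_*\chi_1$. Since $x_1(t_a)=0$, equation (10) applied to $x-x_1$, together with (A.1), gives
$$\Pi x(t_a)=\xi+O(|\xi|^{3/2}),\qquad x(t_a)=O(|\xi|).$$
Also $\phi^+=x(t_a)+O(|\xi|^2)$. This proves (14) and (15) for $\phi=0$.

For a fixed input, (6) is linear. Applying (7) to the positive and negative parts of a general $\phi$ shows that its contribution to $\phi^+$ is $S(t_a)\phi+O(|\xi|^{1/2}\|\phi\|)$. $\square$

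### A.3 Proof of Claim 1

We omit the index $n$. All constants are independent of $L$ and $\delta$, and $\alpha+\beta\le Cq$.

The sample vector in Rule 2 equals $\Omega\Pi\phi+O(\beta)$. Since $\Omega$ vanishes on $Z$, we get $|\xi|\le C(\alpha+\beta)$. Moreover,
$$e^{t_bz}\Pi\phi+\xi=\xi'+O(\beta),\qquad\text{where}\quad\xi'=e^{t_bz}(\Pi\phi-\Omega^\dagger\Omega\Pi\phi)\in Z,\quad|\xi'|\le Cq.$$

Put $r=\beta+q\sqrt{\alpha+\beta}$. For small $q$, Lemma 3 applies with $S(n_0T)\phi$ in place of $\phi$. At time $\tau_n+t_b$, it gives
$$\Pi\phi^+=\xi'+O(r),\qquad\|Q\phi^+\|\le C(\alpha+r).$$
The next state is $S(L)\phi^+$. By Lemma 1, estimate (16) and the inequality $e^{-\gamma L}\le\varepsilon^4$,
$$\alpha_{n+1}\le Cr,\qquad\beta_{n+1}\le C\varepsilon^4(\alpha+r),\qquad q_{n+1}\le C(\varepsilon q+r).$$

Since $r\le\varepsilon V+CV^{3/2}$, the first inequality in (17) follows. For the second, use $\alpha+\beta\le W$, $\beta\le\varepsilon^2W$ and $q\le\varepsilon^2\sqrt W$, which give $r\le2\varepsilon^2W$. Hence
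$$\alpha_{n+1}+\varepsilon^{-2}\beta_{n+1}\le C\varepsilon^2W,\qquad\varepsilon^{-4}q_{n+1}^2\le C(\varepsilon^2W+W^2).\qquad\square$$

### A.4 Proof of Claim 2

For Lipschitz $U$, define
$$x^U(t,a)=-h(a)U(t)-\int_a^Ah'(r)U(t-a+r)\,dr.$$
Direct substitution shows that $x^U$ solves (8) with $u=U'$ and $v=\Theta U$, where
$$(\Theta U)(t)=d_hU(t)-\int_0^A\ell(\tau)U(t+\tau)\,d\tau,\qquad\ell(\tau)=h'(\tau)-\int_0^{A-\tau}K(a)h'(a+\tau)\,da.$$

Take $\gamma$ so large that $\int_0^A|\ell(\tau)|e^{-\gamma\tau}d\tau<|d_h|$. A Neumann series inverts $\Theta$ on the space of functions on any half-line $[t_0,\infty)$ with finite norm $\operatorname{ess\,sup}e^{\gamma t}|U(t)|$. Applying the same norm to $U$ and $U'$, it also inverts $\Theta$ on the Banach algebra $\mathcal V$ of Lipschitz functions on $[0,\infty)$ that vanish on $[3A,\infty)$.

*Step 1: Linear steering on $\ker\Pi$.* Let $\Pi x_0=0$, and write $(S(t)x_0)(a)=b(t-a)$. By Lemma 1, $|b(t)|\le Ce^{-\gamma t}\|x_0\|$, so we may define $G=\Theta^{-1}b$ on $[-A,\infty)$.

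The operator $\mathcal DG=G-K*G$ commutes with $\Theta$, and $\mathcal Db=0$ on $[0,\infty)$. Hence $\mathcal DG=0$ there. Since $K$ is Lipschitz on $[0,A]$, it follows that $G$ is Lipschitz on $[0,\infty)$.

Let $\vartheta$ be a smooth function that equals $1$ for $t\le A$ and $0$ for $t\ge2A$. Set
$$U=-\mathcal D(\vartheta G),\qquad B=\Theta(\vartheta G),\qquad x(t,a)=B(t-a)+x^U(t,a).$$
Then $x$ solves (8) with $u=U'$ and $v=\mathcal DB+\Theta U=0$. Since $U=0$ on $[0,A]$ and $B=b$ on $[-A,0]$, we have $x(0)=x_0$. Both $x$ and $u$ vanish for $t\ge3A$.

*Step 2: A boundary source.* Given $x_0\in X$ and $v\in\mathcal V$, let $U_v=\Theta^{-1}v$. Add to $(U_v',x^{U_v})$ the trajectory from Step 1 that starts at $Q(x_0-x^{U_v}(0))$. The sum $(u,x)$ solves (8) with source $v$, vanishes for $t\ge3A$, and satisfies
$$x(0)=Qx_0+\Lambda\Pi x^{U_v}(0).\tag{A.2}$$
The functions $u$ and $x$, and the traces $x(\cdot,0)$ and $x(\cdot,A)$, depend linearly on $(x_0,v)$. Their sup norms are at most $C(\|x_0\|+\|v\|_{\mathcal V})$.

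*Step 3: The nonlinear term.* For smooth $F$, we have almost everywhere
$$\tfrac d{dt}\langle K,F(x)\rangle=K(0)F(x(t,0))-K(A)F(x(t,A))+\langle K',F(x)\rangle-u\langle Kh,F'(x)\rangle.$$
Thus $I_1=\langle K,x\rangle$ is a bounded linear function of $(x_0,v)$ with values in $\mathcal V$. Likewise $I_2=\langle K,e^x-1-x\rangle$ takes values in $\mathcal V$, and has Lipschitz constant $O(r)$ on the ball of small radius $r$ in $X\times\mathcal V$. Because $\mathcal V$ is a Banach algebra, the same bound holds for
$$J(x)=I_2+\big[\ln(1+I_1+I_2)-(I_1+I_2)\big].$$

For small $x_0$, the contraction principle gives a solution $v=v(x_0)$ of $v=J(x)$. It is continuous in $x_0$, and $\|v\|_{\mathcal V}\le C\|x_0\|^2$. Set $\Gamma(x_0)=\Pi x^{U_v}(0)$.

If $\Pi x_0=\Gamma(x_0)$, then (A.2) gives $x(0)=x_0$. Since $v=J(x)$, the function $e^x$ solves (6), and it equals $1$ at time $3A$. $\square$
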